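# On real eigenvalues of even order symmetric tensors without definiteness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Pearson and Zhang proved that a symmetric tensor of even order $m$ and dimension $n$ has at least $n$ pairs of real eigenvectors relative to a positive definite symmetric tensor $B$. We assume only that $B$ is nonsingular, meaning $Bx^{m-1}\ne0$ for real $x\neq0$. The lower bound then becomes the absolute value of a signature of $B$, and it is attained for every signature. We also prove that the largest linear space of even order symmetric tensors whose nonzero members are nonsingular has dimension $\rho(n/2)+1$ for even $n$ and $1$ for odd $n$, where $\rho$ is the Radon–Hurwitz function. This extends a theorem of Adams, Lax and Phillips from matrices to every even order.

*Keywords:* Higher order tensor; Real eigenvalue; Radon–Hurwitz number

## 1. Introduction

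The spectral theory of higher order tensors began with Qi [16] and Lim [12], who obtained the largest and smallest real eigenvalues of an even order symmetric tensor by constrained optimization. Chang, Pearson and Zhang [4] brought the H-, Z- and D-eigenvalues under the single equation $(A-\lambda B)x^{m-1}=0$. By Ljusternik–Schnirelmann theory, they found $n$ pairs of real eigenvectors when $B$ is positive definite. They found $r$ pairs when $B$ involves only $r$ variables and is positive definite in them, provided $A$ is positive definite in the remaining ones. They also gave two examples, without definiteness, in which no real eigenvalue exists.

For Z-eigenvectors, Maccioni [13] later gave lower bounds for binary and ternary forms in terms of their real zeros, and Kozhasov [11] showed that all eigenvectors can be real. Cui, Dai and Nie [6] showed how to compute real $B$-eigenvalues. For an indefinite $B$, the closest lower bound we know concerns matrices: a symmetric pencil with $B$ invertible has at least as many real eigenvalues, with multiplicity, as the absolute value of the signature of $B$. See Nakatsukasa and Noferini [14] for bounds of this type.

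Our purpose is to find how much of [4] survives without definiteness. We first extend the signature bound to all even orders. The resulting Theorem 3.1 contains both existence theorems of [4], with each positivity assumption weakened to nonsingularity, and it is sharp for every signature.

When the signature is zero, there may be no real eigenvalue. Then every nontrivial combination of $A$ and $B$ is nonsingular. We ask how many tensors such an example can contain, or equivalently, how many eigenvalue parameters are needed to force a real eigenvector. For symmetric matrices of even size $n$, Adams, Lax and Phillips [3] proved that the answer is $\rho(n/2)+1$; see also [8]. Our main result, Theorem 3.6, is that the answer is the same for symmetric tensors of every even order.

The matrix argument rests on the positive and negative eigenspaces, which a tensor does not have. Standard vector field arguments do apply to tensors, but they give only the bound $\rho(n)$, which is sharp for nonsymmetric tensors. To make use of symmetry, we follow a discrete gradient flow around a slowly traversed loop of tensors. This produces a map of sphere bundles over a manifold of loops, where the obstruction in real K-theory gains the missing factor of two.

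Section 2 sets up the problem and defines the signature. Section 3 proves the two theorems. Section 4 examines their assumptions.

## 2. The eigenvalue problem

For a real tensor $A=(A_{i_1\cdots i_m})$ of order $m\ge2$ and dimension $n$, write
$$Ax^{m-1}=\Big(\sum_{i_2,\dots,i_m}A_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}\Big)_{1\le i\le n},\qquad f_A(x)=(x,Ax^{m-1}).$$
A symmetric tensor is determined by the form $f_A$ and satisfies $\nabla f_A=mAx^{m-1}$. Any tensor with this last property is called weakly symmetric in [4]. It defines the same map $x\mapsto Ax^{m-1}$ as its symmetrization, so our existence results apply to it as well.

**Definition 2.1.** Let $A,B_1,\dots,B_s$ have order $m$ and dimension $n$. If $\lambda\in\mathbb R^s$ and $x\in\mathbb R^n\setminus\{0\}$ satisfy
$$(A-\lambda_1B_1-\dots-\lambda_sB_s)x^{m-1}=0,\tag{2.1}$$
we call $\lambda$ a *real eigenvalue* and $x$ a *real eigenvector*. We count eigenvectors as pairs $\pm x$ of unit vectors. The case $s=1$ is the problem of [4].

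**Definition 2.2.** A tensor $A$ is *nonsingular* if $Ax^{m-1}\ne0$ for all $x\in\mathbb R^n\setminus\{0\}$. Tensors $A_1,\dots,A_k$ form a *nonsingular system* if $\sum\alpha_iA_i$ is nonsingular for all $\alpha\in\mathbb R^k\setminus\{0\}$.

**Remark 2.3.** Positive definite tensors are nonsingular. If $q$ is a form whose gradient has no zero in $\mathbb R^n\setminus\{0\}$, and $d$ is a positive definite form, then $qd$ defines a nonsingular tensor. Indeed, if $\nabla(qd)=0$ at some $x\ne0$, Euler's identity gives $q(x)=0$, and then $d(x)\nabla q(x)=0$.

Let $w$ generate $H^1(\mathbb{RP}^{n-1};\mathbb Z_2)$. The cohomological index of an open set $U\subset\mathbb{RP}^{n-1}$ is
$$\operatorname{ind}U=\min\{i\ge0: w^i|_U=0\}.$$
Its use as a substitute for dimension in eigenvalue problems is classical [7,10]. We need three standard properties.

1. If a continuous map $U\to U'$ pulls $w$ back to $w$, then $\operatorname{ind}U\le\operatorname{ind}U'$.
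2. $\operatorname{ind}(U\cup U')\le\operatorname{ind}U+\operatorname{ind}U'$.
3. If $U\cap U'=\emptyset$, then $\operatorname{ind}U+\operatorname{ind}U'\le n$.

The third holds because otherwise $U$ and $U'$ would carry mod 2 cycles of complementary dimensions, both nonzero in the homology of $\mathbb{RP}^{n-1}$. Such cycles intersect.

Let $m$ be even and $A$ symmetric. The restriction of $f_A$ to the unit sphere defines a smooth function on $\mathbb{RP}^{n-1}$. By Euler's identity, its critical points on the level $0$ are exactly the solutions of $Ax^{m-1}=0$.

**Definition 2.4.** Put $n_\pm(A)=\operatorname{ind}\{\pm f_A>0\}$. The *signature* of $A$ is $n_+(A)-n_-(A)$.

These numbers are invariant under linear changes of variables. A positive definite tensor has signature $n$.

**Lemma 2.5.** *For symmetric tensors of even order, the following hold.*

(a) *On the set of nonsingular tensors, $n_\pm$ are locally constant and $n_++n_-=n$.*

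(b) *If $f_A(y,z)=f_C(y)+f_D(z)$ with $C,D$ nonsingular, then $n_\pm(A)=n_\pm(C)+n_\pm(D)$.*

(c) *If $Ax^{m-1}=0$ has finitely many real unit solutions, then any two values of $n_-$ in a small neighborhood of $A$ differ by at most one.*

**Proof.** 1° Given $\varepsilon>0$, every $A'$ close enough to $A$ satisfies
$$\{f_A<-\varepsilon\}\subset\{f_{A'}<0\}\subset\{f_A<\varepsilon\}.\tag{2.2}$$
If $A$ is nonsingular and $\varepsilon$ is small, the gradient flow deforms the last set into the first. All three then have index $n_-(A)$, so $n_-$ is locally constant. The sets $\{f_A<\varepsilon\}$ and $\{f_A>0\}$ cover $\mathbb{RP}^{n-1}$, so $n_-+n_+\ge n$. Property 3 gives equality.

2° In (b), the set $\{\pm f_A>0\}$ is covered by $\{\pm f_C(y)>0\}$ and $\{\pm f_D(z)>0\}$. Properties 1 and 2 give $n_\pm(A)\le n_\pm(C)+n_\pm(D)$. Since $A$ is nonsingular, (a) forces equality for both signs.

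3° In (c), let $U$ be a union of disjoint open balls around the critical points on the level $0$, so that $\operatorname{ind}U\le1$. Let $U_1\subset U$ be a union of smaller closed balls around them. For small $\varepsilon$, the deformation lemma [15] moves $\{f_A<\varepsilon\}\setminus U_1$ into $\{f_A<-\varepsilon\}$. Hence the indices of the outer sets in (2.2) differ by at most one. ∎

By (b), $n_\pm$ count the positive and negative diagonal entries of a nonsingular diagonal tensor.

Finally, write a positive integer $h$ as an odd multiple of $2^{4a+b}$ with $0\le b\le3$. Its Radon–Hurwitz number is $\rho(h)=8a+2^b$. Let $\varphi(j)$ count the integers in $[1,j]$ congruent to $0,1,2$ or $4$ modulo $8$. Then
$$\rho(h)>j\iff 2^{\varphi(j)}\mid h.\tag{2.3}$$
We set
$$\kappa(n)=\begin{cases}\rho(n/2)+1,& n\text{ even},\\ 1,& n\text{ odd}.\end{cases}$$

**Example 2.6.** For every even $m$ there is a nonsingular system of $\kappa(n)$ symmetric tensors. For odd $n$, take the form $|x|^m$.

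For $n=2h$, we use the matrix construction of [3]. The Hurwitz–Radon theorem provides $h\times h$ matrices $M_1,\dots,M_{\rho(h)}$ such that $\sum\alpha_iM_i$ is orthogonal whenever $|\alpha|=1$. For $x=(u,v)\in\mathbb R^h\times\mathbb R^h$, put
$$q_0=|u|^2-|v|^2,\qquad q_i=2u^TM_iv.$$
The matrix of $\sum_{i\ge0}\alpha_iq_i$ has square $(\sum_{i\geq0}\alpha_i^2)I$. By Remark 2.3, the forms $q_i(x)|x|^{m-2}$ give the required system.

## 3. Real eigenvalues

We begin with one parameter. Let $\mathbb R^n=Y\oplus Z$, with $\dim Y=r\ge1$. The case $Z=0$ is allowed.

**Theorem 3.1.** *Let $A$ and $B$ be symmetric tensors of even order $m$. Assume that $f_B(y+z)=f_{\hat B}(y)$ for a nonsingular symmetric tensor $\hat B$ on $Y$, and that the restriction $\hat A$ of $A$ to $Z$ is nonsingular. Put $p=n_+(\hat B)$ and $q=n_-(\hat B)$. Then $(A-\lambda B)x^{m-1}=0$ has at least $|p-q|$ pairs of real eigenvectors.*

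*For every even $m$ and all $p,q\ge 0$ with $1\le p+q\le n$, some such $A,B$ have exactly $|p-q|$ pairs.*

**Proof.** 1° We may assume there are finitely many pairs. A vector $x=y+z$ belonging to two eigenvalues would satisfy $Bx^{m-1}=Ax^{m-1}=0$. The first equation gives $y=0$, and the second then gives $z=0$. Thus there are finitely many real eigenvalues, and it suffices to find $|p-q|$ of them.

2° Let $\nu(\lambda)=n_-(A-\lambda B)$. By Lemma 2.5, $\nu$ is locally constant away from the real eigenvalues and changes by at most one across each of them. For $\lambda=\pm t^m$, the substitution $y\mapsto y/t$ turns $f_A-\lambda f_B$ into
$$f_A(y/t+z)\mp f_{\hat B}(y).$$
As $t\to\infty$, this tends to the nonsingular form $f_{\hat A}(z)\mp f_{\hat B}(y)$. By Lemma 2.5(a) and (b), for large $t$,
$$\nu(t^m)=n_-(\hat A)+p,\qquad \nu(-t^m)=n_-(\hat A)+q,$$
where $n_-(\hat A)=0$ if $Z=0$. The lower bound follows.

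3° Write $u^m-v^m=(u^2-v^2)d(u,v)$, where $d$ is positive definite. Take the direct sum of the following blocks:

- $\min(p,q)$ blocks with $f_A=uv\,d(u,v)$ and $f_B=u^m-v^m$;
- for $i=1,\dots,|p-q|$, one block with $f_A=iu^m$ and $f_B=\operatorname{sign}(p-q)u^m$;
- $n-p-q$ blocks with $f_A=u^m$ and $f_B=0$.

The eigenvalue equation splits over the blocks. In those of the first kind, $A-\lambda B$ is nonsingular for all real $\lambda$ by Remark 2.3. The same is clear for the third kind. Each block of the second kind contributes one pair, and their eigenvalues are distinct. ∎

**Remark 3.2.** If $\hat B$ is positive definite, then $|p-q|=r$. For $Z=0$ we recover [4, Theorem 3.6]. For $Z\ne0$ we obtain [4, Theorem 4.1] with $\hat A$ merely nonsingular, a condition that [4] shows to be sufficient in the matrix case.

We turn to the upper bound for nonsingular systems, which requires three lemmas. The first is a discrete form of the slow variation argument familiar from Conley index and Floer theory.

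Let $m$ be even, and let $A(\alpha)$, $\alpha\in S^{k-1}$, be a continuous family of nonsingular symmetric tensors. Put
$$g_\alpha(x)=\frac{f_{A(\alpha)}(x)}{|x|^{m-2}},\qquad g_\alpha(0)=0,\qquad G_\alpha=\nabla g_\alpha .$$
The function $g_\alpha$ is even, $C^1$ and homogeneous of degree two.

**Lemma 3.3.** *There are $\delta,\eta>0$ with the following property. For any $N$ and any points $\alpha_i\in S^{k-1}$, $i\in\mathbb Z/N$, with $|\alpha_i-\alpha_{i-1}|\le\eta$, the system*
$$x_{i+1}-x_i=\delta\,G_{\alpha_i}\Big(\frac{x_i+x_{i+1}}2\Big),\qquad x_i\in\mathbb R^n,\quad i\in\mathbb Z/N,$$
*has only the zero solution.*

**Proof.** If $G_\alpha(x)=0$ with $x\ne0$, Euler's identity gives $f_{A(\alpha)}(x)=0$, and hence $\nabla f_{A(\alpha)}(x)=0$. This is excluded. Also, the Hessians of the $g_\alpha$ are uniformly bounded off the origin, by homogeneity and compactness. So there are $c_0,C_0>0$, independent of $\alpha$, with
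$$|G_\alpha(x)|\ge c_0|x|,\qquad |G_\alpha(x)-G_\alpha(x')|\le C_0|x-x'|.$$
Set $\delta=1/C_0$ and $\varepsilon=\frac34\delta(1/c_0+\delta/2)^{-2}$. Choose $\eta$ so that $|g_\alpha(x)-g_{\alpha'}(x)|\le\frac\varepsilon2|x|^2$ whenever $|\alpha-\alpha'|\le\eta$.

Given a solution, put $y_i=(x_i+x_{i+1})/2$ and $v_i=G_{\alpha_i}(y_i)$. Then $x_i=y_i-\delta v_i/2$, so $|x_i|\le(1/c_0+\delta/2)|v_i|$. Therefore
$$g_{\alpha_i}(x_{i+1})-g_{\alpha_i}(x_i)=\delta\int_{-1/2}^{1/2}\big(G_{\alpha_i}(y_i+t\delta v_i),v_i\big)\,dt\ge\tfrac34\delta|v_i|^2\ge\varepsilon|x_i|^2.$$
Summing around the cycle gives
$$\varepsilon\sum_i|x_i|^2\le\sum_i\big(g_{\alpha_{i-1}}(x_i)-g_{\alpha_i}(x_i)\big)\le\frac\varepsilon2\sum_i|x_i|^2.$$
Hence every $x_i$ vanishes. ∎

From now on, $KO^*$ denotes real K-theory tensored with $\mathbb Z_{(2)}$, the ring of fractions with odd denominator. On a connected finite complex, classes of rank zero are nilpotent, so classes of odd rank are units. The Adams operation $\psi^3$ is a natural ring endomorphism of $KO=KO^0$ that fixes real line bundles. Let $H$ be the tautological line bundle on $\mathbb{RP}^l$. We use the following published results.

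**(K1)** [1, Theorem 7.4] We have $KO(\mathbb{RP}^l)=\mathbb Z_{(2)}\oplus\mathbb Z/2^{\varphi(l)}$, with generators $1$ and $H-1$. In particular, $\psi^3$ is the identity on this group. For even $j$ with $0<j<l$, the map $KO(\mathbb{RP}^l,\mathbb{RP}^j)\to KO(\mathbb{RP}^l)$ is injective, with image generated by $2^{\varphi(j)}(H-1)$.

**(K2)** [9, Theorem 1] If $l\equiv1\pmod4$, then $KO^1(\mathbb{RP}^l)\cong KO^{-7}(\mathbb{RP}^l)\cong\mathbb Z_{(2)}$.

**(K3)** [2, §5] A spin bundle $\xi$ of rank $8l$ has a Thom class $U_\xi$, and $\psi^3U_\xi=\theta(\xi)U_\xi$. The class $\theta(\xi)$ is associated with the real virtual representation of $SO(8l)$ with character $\prod_{i=1}^{4l}(z_i+1+z_i^{-1})$. In particular, if $\xi=2L_1\oplus\dots\oplus2L_{4l}$ with real line bundles $L_i$, then $\theta(\xi)=\prod(1+2L_i)$.

The next lemma is the method of Adams [2], in the form we need.

**Lemma 3.4.** *Let $L$ be a real line bundle over a connected finite complex $X$, and let $E$ be a sum of an odd number of real line bundles. Suppose there is a continuous fiber-preserving map*
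$$\Phi:\ \xi=n(1\oplus E)\longrightarrow\xi'=n(L\oplus E)$$
*that is odd on each fiber and sends nonzero vectors to nonzero vectors. Then $(1+w_1(L))^n=1$. If $4\mid n$, there is also a unit $u\in KO(X)$ with*
$$\psi^3u-u=c\,(L-1)u,\tag{3.1}$$
*where $c/n$ is a unit of $\mathbb Z_{(2)}$.*

**Proof.** After normalization, $\Phi$ is a map of sphere bundles. By Borsuk's theorem it has odd degree on each fiber. The induced map of Thom spaces therefore preserves the mod 2 Thom class. Hence $\xi$ and $\xi'$ have the same Stiefel–Whitney classes, which gives the first assertion.

Let $n=2h$ with $h$ even. Both bundles are spin, of rank divisible by $8$. Write $\Phi^*U_{\xi'}=uU_\xi$, where $u$ has odd rank. Applying $\psi^3$ gives $\theta(\xi')u=\theta(\xi)\psi^3u$. By (K3), $\theta(\xi)=3^hR$ and $\theta(\xi')=(1+2L)^hR$ for a unit $R$. Since $L^2=1$ and $h$ is even,
$$(1+2L)^h=3^h+\frac{3^h-1}2(L-1).$$
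Thus (3.1) holds with $c=(3^h-1)/(2\cdot3^h)$. For even $h$, the numbers $3^h-1$ and $4h$ contain the same power of $2$, so $c/n$ is a unit. ∎

We now define the manifold that will parametrize our loops. Let $j\ge2$ be even. The commuting involutions
$$\tau(a,b,e)=(-a,-b,e),\qquad\sigma(a,b,e)=(b,a,-e)$$
generate a group $\Gamma\cong\mathbb Z_2\times\mathbb Z_2$ acting freely on $S^j\times S^j\times S^1$. Let $W$ be the quotient. Let $L$ be the line bundle on $W$ associated with the character $\tau\mapsto-1$, $\sigma\mapsto1$.

**Lemma 3.5.** *If a unit $u\in KO(W)$ and a number $c\in\mathbb Z_{(2)}$ satisfy (3.1), then $2^{\varphi(j)+1}$ divides $c$.*

**Proof.** 1° Let $Q=(S^j\times S^j)/\pm1$, with the involution $\sigma[a,b]=[b,a]$. Then $W$ is obtained from $Q\times[0,1]$ by identifying $([a,b],1)$ with $([b,a],0)$. We regard $Q$ as the fiber at $0$. Let $\Delta\subset Q$ be the diagonal, and let $W_0\subset W$ be the image of $(Q\times\{0,1\})\cup(\Delta\times[0,1])$. The quotient $W/W_0$ is the reduced suspension $\Sigma(Q/\Delta)$.

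Define $\beta:W\to\mathbb{RP}^{2j+1}$ by
$$\beta([a,b],t)=\Big[(1-t)a+tb,\ \sqrt{t(1-t)}\,(a-b)\Big].$$
The vector in brackets has length one. It respects the identification and changes sign under $\tau$, so $\beta^*H=L$.

The preimage of $\mathbb{RP}^j=\{[z,0]\}$ is $W_0$, and $\beta$ is a bijection between the complements. Indeed, given a unit vector $(z,v)$ with $v\ne0$, the points $a,b$ must be the ends of the chord of the unit ball through $z$ parallel to $v$. They are ordered so that $a-b$ is a positive multiple of $v$, and $z$ then determines $t$. Thus $\beta$ induces a homeomorphism
$$\Sigma(Q/\Delta)=W/W_0\cong\mathbb{RP}^{2j+1}/\mathbb{RP}^j.\tag{3.2}$$

2° The projection $\mathrm{pr}:Q\to\mathbb{RP}^j$, $[a,b]\mapsto[a]$, is a homeomorphism on $\Delta$, and $L|_Q=\mathrm{pr}^*H$. Together with (3.2), this gives
$$KO^i(Q)=\mathrm{pr}^*KO^i(\mathbb{RP}^j)\oplus KO^i(Q,\Delta),\qquad KO^i(Q,\Delta)\cong KO^{i+1}(\mathbb{RP}^{2j+1},\mathbb{RP}^j).\tag{3.3}$$
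For $i=-1$, call the two summands $K_1$ and $K_2$. By (K1), $K_2$ is cyclic of order $2^{\varphi(2j+1)-\varphi(j)}$. It is nonzero, since the interval $(j,2j]$ contains a power of two.

The map $\sigma^*$ is the identity on $K_1$. In fact, the injectivity in (K1) shows that every class in $KO^{-1}(\mathbb{RP}^j)$ extends to $\mathbb{RP}^{2j+1}$. In that space, $\beta$ is a homotopy from $\mathrm{pr}$ to $\mathrm{pr}\circ\sigma$.

On $K_2$ we have $\sigma^*=-1$. To see this, consider the self-map $([a,b],t)\mapsto([b,a],1-t)$ of $\Sigma(Q/\Delta)$, which induces $-\sigma^*$. Under (3.2) it becomes $[z,v]\mapsto[z,-v]$. This map preserves $H$, so by (K1) it acts trivially on $KO(\mathbb{RP}^{2j+1},\mathbb{RP}^j)$.

3° The exact sequence of the pair $(W,Q)$ reads
$$KO^{-1}(Q)\xrightarrow{\,1-\sigma^*\,}KO^{-1}(Q)\xrightarrow{\ \partial\ }KO(W)\longrightarrow KO(Q),$$
where $\partial$ is induced by the collapse $W\to W/Q=\Sigma(Q_+)$. By 2°, $\ker\partial=2K_2$. Consequently
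$$\partial K_1\cap\partial K_2=0,\qquad \partial K_2\cong\mathbb Z_2.\tag{3.4}$$
The subgroup $\partial K_1$ is preserved by $\psi^3$, by naturality. The subgroup $\partial K_2$ is the image of $KO(W,W_0)$, so it is an ideal. By (3.2) and (K1), its generator is $2^{\varphi(j)}(L-1)$. In particular, $L-1$ has order exactly $2^{\varphi(j)+1}$.

4° Restrict (3.1) to $\Delta\cong\mathbb{RP}^j$. By (K1), $c(H-1)=0$, so $2^{\varphi(j)}\mid c$. Hence
$$\psi^3u-u=c(L-1)u\in\partial K_2.\tag{3.5}$$
It follows that $\psi^3$ fixes $u|_Q$. By (3.3), write $u|_Q=c_1+c_2L|_Q+v$, with $c_1,c_2\in\mathbb Z_{(2)}$ and $v\in KO(Q,\Delta)$. Then $\psi^3v=v$.

The operation $\psi^3$ multiplies the degree $2i$ part of the Chern character by $3^i$, and $v$ has rank zero. So the complexification of $v$ has zero Chern character, and $v$ is torsion. On the other hand, $KO(\mathbb{RP}^{2j+1})\to KO(\mathbb{RP}^j)$ is onto. Therefore
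$$KO(Q,\Delta)\cong KO^1(\mathbb{RP}^{2j+1},\mathbb{RP}^j)$$
embeds in $KO^1(\mathbb{RP}^{2j+1})$, which is torsion free by (K2). We conclude that $v=0$.

5° By exactness, $u=c_1+c_2L+u_1+u_2$ with $u_i\in\partial K_i$. The class $u_2$ is a multiple of $L-1$, so $\psi^3$ fixes it. Hence
$$\psi^3u-u=\psi^3u_1-u_1\in\partial K_1.$$
By (3.4) and (3.5), $c(L-1)u=0$. Since $u$ is a unit and $L-1$ has order $2^{\varphi(j)+1}$, the lemma follows. ∎

**Theorem 3.6.** *Let $m$ be even. Suppose $A(\alpha)$, $\alpha\in S^{k-1}$, is a continuous family of nonsingular symmetric tensors of order $m$ and dimension $n$, with $A(-\alpha)=-A(\alpha)$. Then $k\le\kappa(n)$. In particular, the largest nonsingular system of symmetric tensors of order $m$ and dimension $n$ has exactly $\kappa(n)$ members.*

**Proof.** The last statement follows from the first and Example 2.6. For the first we may assume $k\ge2$. By (2.3), we must show
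$$2^{\varphi(k-2)+1}\mid n.\tag{3.6}$$

1° The formula $(\alpha,x,x')\mapsto(\alpha,A(\alpha)x^{m-1},x')$ defines a map $n(1\oplus1)\to n(H\oplus1)$ over $\mathbb{RP}^{k-1}$, to which Lemma 3.4 applies. From $(1+w_1(H))^n=1$ we see that $n$ is even, and that $4\mid n$ if $k\ge3$. In the latter case, (3.1) and (K1) give $c(H-1)=0$. In all cases,
$$2^{\varphi(k-1)}\mid n.\tag{3.7}$$

This proves (3.6) when $k=2$ or $k-2\equiv1\pmod8$, because then $\varphi(k-1)=\varphi(k-2)+1$. If $k-2\equiv3,5$ or $7\pmod8$, then $\varphi(k-2)=\varphi(k-3)$, and we may replace the family by its restriction to an equator. So it remains to treat the case where $j=k-2\ge2$ is even. We already know that $4\mid n$ in this case.

2° Regard $S^1$ as a great circle of $S^j$. To a point $\omega=(a,b,e)\in S^j\times S^j\times S^1$, attach the $4$-periodic sequence given by
$$(a_0,a_1,a_2,a_3)=(a,e,b,-e).$$
Define a loop in $S^{j+1}=S^{k-1}$ by
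$$\gamma_\omega(t)=\big(|\cos t|\,a_l,\ \sin t\big)\qquad\text{for }|t-l\pi|\le\pi/2,\quad l\in\mathbb Z.$$
It runs through four meridians at unit speed, has period $4\pi$, and depends continuously on $\omega$. The sequences attached to $\tau\omega$ and $\sigma\omega$ are $(-a_{-l})$ and $(a_{l+2})$. Hence
$$\gamma_{\tau\omega}(t)=-\gamma_\omega(-t),\qquad\gamma_{\sigma\omega}(t)=\gamma_\omega(t+2\pi).$$

Take $\delta,\eta$ from Lemma 3.3, and an even $N$ with $4\pi/N\le\eta$. For $i\in\mathbb Z/N$, put $\alpha_i(\omega)=\gamma_\omega\big(4\pi(i+\frac12)/N\big)$. Then $|\alpha_i-\alpha_{i-1}|\le\eta$, and
$$\alpha_i(\tau\omega)=-\alpha_{-i-1}(\omega),\qquad\alpha_i(\sigma\omega)=\alpha_{i+N/2}(\omega).\tag{3.8}$$

3° Let $V_0$ and $V_1$ be two copies of $\mathbb R^{\mathbb Z/N}$, on which $\Gamma$ acts by
$$\begin{aligned}(\tau x)_i&=x_{-i},&(\sigma x)_i&=x_{i+N/2}&&(x\in V_0),\\ (\tau y)_i&=-y_{-i-1},&(\sigma y)_i&=y_{i+N/2}&&(y\in V_1).\end{aligned}$$
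Define $\Phi_\omega:V_0\otimes\mathbb R^n\to V_1\otimes\mathbb R^n$ by
$$\Phi_\omega(x)_i=x_{i+1}-x_i-\delta\,G_{\alpha_i(\omega)}\Big(\frac{x_i+x_{i+1}}2\Big).$$
This map is odd in $x$. By Lemma 3.3, it vanishes only at $x=0$. Using (3.8) and $G_{-\alpha}=-G_\alpha$, we find
$$\Phi_{\tau\omega}(\tau x)_i=x_{-i-1}-x_{-i}+\delta\,G_{\alpha_{-i-1}(\omega)}\Big(\frac{x_{-i-1}+x_{-i}}2\Big)=-\Phi_\omega(x)_{-i-1}.$$
Likewise, $\Phi_{\sigma\omega}(\sigma x)_i=\Phi_\omega(x)_{i+N/2}$. Thus $\Phi$ is $\Gamma$-equivariant, and it descends to a map of the associated bundles over $W$.

4° Each of $V_0,V_1$ is the direct sum of the constant sequences and the sequences with sum zero. The equivariant operator $x\mapsto(x_{i+1}-x_i)_i$ identifies the two spaces of sequences with sum zero. They have odd dimension $N-1$, and they split into real characters because $\Gamma\cong\mathbb Z_2\times\mathbb Z_2$.

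On the constants of $V_0$ the action is trivial. On the constants of $V_1$, $\tau$ acts by $-1$ and $\sigma$ by $1$. So the map of 3° has the form
$$n(1\oplus E)\to n(L\oplus E)$$
required in Lemma 3.4. Lemmas 3.4 and 3.5 give $2^{\varphi(j)+1}\mid n$, which is (3.6). ∎

**Corollary 3.7.** *Let $m$ be even. If $B_1,\dots,B_s$ is a nonsingular system of symmetric tensors with $s=\kappa(n)$, then (2.1) has a real eigenvector for every symmetric $A$. For each $s$ with $1\le s<\kappa(n)$, there are a nonsingular system of symmetric tensors $B_1,\dots,B_s$ and a symmetric $A$ for which it has none.*

**Proof.** If $s=\kappa(n)$, Theorem 3.6 gives a nontrivial combination of $A,B_1,\dots,B_s$ that is singular. The coefficient of $A$ cannot vanish, and we divide by it. If $s<\kappa(n)$, take $s+1$ of the tensors in Example 2.6. ∎

**Remark 3.8.** Step 1° of the theorem is a standard consequence of [1,2], and the case $m=2$ is known [3,8]. The contribution here is the passage from (3.7) to (3.6) for higher order tensors.

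Equivalently, a polynomial map $\mathbb R^n\to\mathbb R^k$ that is homogeneous of a given positive even degree can be a submersion off the origin exactly when $k\le\kappa(n)$. For general polynomial germs there is no comparable restriction: by Church and Lamotke [5], nontrivial isolated singularities exist whenever $k\ge2$ and $n-k\ge4$.

## 4. Further discussions

Three questions about the assumptions remain.

**1. What changes without symmetry?**

For arbitrary tensors of even order, the largest nonsingular system has $\rho(n)$ members. The proof of (3.7) did not use symmetry, and by (2.3) it gives $k\le\rho(n)$. Equality is attained by tensors with $A_ix^{m-1}=|x|^{m-2}M_ix$, where the $M_i$ are Hurwitz–Radon matrices of size $n$.

We have $\kappa(n)<\rho(n)$ exactly when the exponent of $2$ in $n$ is congruent to $2$ or $3$ modulo $4$. These are the dimensions in which Lemmas 3.3 and 3.5 are needed.

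| $n$ | 4 | 8 | 12 | 16 | 24 | 64 | 128 |
|---|---|---|---|---|---|---|---|
| symmetric tensors, $\kappa(n)$ | 3 | 5 | 3 | 9 | 5 | 11 | 13 |
| arbitrary tensors, $\rho(n)$ | 4 | 8 | 4 | 9 | 8 | 12 | 16 |

Theorem 3.1 also fails without symmetry. Let $n$ be even, let $B$ be positive definite, and let $J$ be a real matrix with $J^2=-I$. A tensor with $Ax^{m-1}=J(Bx^{m-1})$ has no real eigenvalue relative to $B$.

**2. What changes in odd order?**

For odd $m$, the largest nonsingular system has $n$ members, with or without symmetry. The forms $x_i|x|^{m-1}$, $1\le i\le n$, give such a system by Remark 2.3. No larger one exists, since for fixed $x$ any $n+1$ vectors $A_ix^{m-1}$ are linearly dependent.

So the unsolvability found in [4] for $m=3$ and $n=2$ can occur with as many as $n-1$ parameters. In even order, the number of parameters that forces a real solution is only $\kappa(n)\le2\log_2n+1$.

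**3. Can the assumption on $\hat A$ be removed from Theorem 3.1?**

It cannot, for any even $m$ and any $r$, even when $\hat B$ is positive definite. In two variables, take
$$f_A=yz\,(y^2+z^2)^{(m-2)/2},\qquad f_B=y^m.$$
At a point $(y,z)\ne0$,
$$\frac{\partial}{\partial z}(f_A-\lambda f_B)=y\,(y^2+z^2)^{(m-4)/2}\big(y^2+(m-1)z^2\big).$$
This vanishes only if $y=0$, and then the derivative in $y$ equals $z^{m-1}\ne0$. Hence the direct sum of $r$ such blocks has no real eigenvalue, although $\hat B$ has signature $r$. For $m=r=2$, this is the matrix example of [4] up to scaling.
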